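# A single-mixture technique for streaming confident regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the confidence bound of Maillard (2016) for the ordinary least-squares estimate, under an adaptive design, sub-Gaussian noise and a random stopping time. We give a short proof in which the exponential supermartingale is averaged once against a heavy-tailed density, and the average is bounded from below on one ball. There is no peeling, covering, union bound, regularization or Gaussian integral. The bound as printed is false: it omits an eigenvalue condition that its proof needs, and we give a design on which it fails with probability one. With that condition restored, we prove it with a smaller radius. The same argument gives a valid radius for every invertible Gram matrix.

**Keywords:** concentration inequalities; least squares; method of mixtures; self-normalized martingales; stopping times.

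## 1. Introduction

**Motivation.** A learner that chooses its own observation points, and when to stop, cannot use fixed-design confidence intervals. The standard substitute concerns the ridge estimate, and it degenerates as the regularization vanishes. The main theorem of Maillard (2016), his Theorem 3.3, treats the unregularized estimate instead. Our goal is a proof of this result that is as simple as possible. We do not consider the ridge, kernel and variance estimates of that paper.

**Challenges.** One must control a vector-valued martingale in a random direction and at a random scale. The existing proof uses a covering for the direction and two peeling arguments for the scale. We handle both with one integral.

**Setting.** Let $(\mathcal H_n)_{n\ge0}$ be a filtration and $\varphi:\mathcal X\to\mathbb R^d$ a feature map. The observations are
$$y_n=f^\star(x_n)+\xi_n,\qquad f^\star=f_{\theta^\star},\qquad f_\theta(x)=\theta^\top\varphi(x).$$
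The point $x_n$ is $\mathcal H_{n-1}$-measurable. The noise $\xi_n$ is $\mathcal H_n$-measurable and satisfies, for some $R>0$,
$$\forall\gamma\in\mathbb R,\qquad \mathbb E\big[e^{\gamma\xi_n}\mid\mathcal H_{n-1}\big]\le e^{\gamma^2R^2/2}.\tag{1}$$
Throughout, $N$ is an almost surely finite stopping time and $\delta\in(0,1)$. No bound is assumed on $N$, $\varphi$ or $\theta^\star$. We write $\|q\|_A^2=q^\top Aq$ and
$$S_n=\sum_{i=1}^n\varphi(x_i)\xi_i,\qquad G_n=\sum_{i=1}^n\varphi(x_i)\varphi(x_i)^\top,\qquad \lambda_n=\lambda_{\min}(G_n),\qquad \Lambda_n=\lambda_{\max}(G_n).$$
When $\lambda_n>0$, the least-squares estimate is $\theta_n=\theta^\star+G_n^{-1}S_n$, and its normalized error at $x$ is
$$\Delta_n(x)=\frac{|f^\star(x)-f_{\theta_n}(x)|}{\|\varphi(x)\|_{G_n^{-1}}}.$$
Points with $\varphi(x)=0$ are predicted exactly and are left out of all statements about $\Delta_n$.

**Previous work.** Maillard (2016), refining Rusmevichientong and Tsitsiklis (2010), combines a scalar Gaussian mixture with peeling and covering. Whitehouse, Wu and Ramdas (2023) use peeling and covering for general tail conditions. The shortest earlier route we know starts from the regularized bound of Abbasi-Yadkori, Pál and Szepesvári (2011) and makes it uniform in the regularization parameter. This takes a union bound, or a second mixture as in the work of Janz (2026) on bounded increments. Section 3 compares our proof with that route.

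Our proof is an instance of the method of mixtures of Robbins and Siegmund (1970). The closest work is that of de la Peña, Klass and Lai (2004, 2007, 2009). They obtain unregularized bounds, scalar and multivariate, from slowly decaying mixing densities that put mass near the random maximizer, and we take this idea from them. Averaging over a small convex set also appears in Lee, Yun and Jun (2024) and in Ziemann (2025). What we add is a choice of density and ball for which the estimate takes a few lines and yields Maillard's explicit radius.

On the negative side, Chen, Qian, Rakhlin and Zhivotovskiy (2026) show that $\|S_n\|^2_{G_n^{-1}}$ can grow linearly in $n$ when $d\ge2$. See also Lattimore (2023) on the cost of adaptive designs. Our counterexample is an instance of the phenomenon found by Chen et al., in which we keep track of the eigenvalues.

**Outline and contribution.** Section 2 explains why the printed statement must be corrected. Section 3 states the corrected theorem, and Section 4 contains its entire proof. The counterexample is built in Appendix A and plays no role in that proof.

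## 2. Preliminary remarks regarding the statement

Let
$$\kappa_d(t)=\tfrac23\pi^2\ln^2(t/e)\Big\lceil\frac{\ln t}{2}\Big\rceil\Big[\big(12(d+1)\sqrt d\big)^dt^d+d\Big].$$
In our notation, Theorem 3.3 of Maillard (2016) asserts that
$$\mathbb P\Big(\lambda_N>0\ \text{ and }\ \exists x:\ \Delta_N(x)\ge2R\sqrt{\ln\big(\kappa_d(e^2\Lambda_N^2)/\delta\big)}\Big)\le\delta.\tag{2}$$
This cannot hold in general.

**Proposition 2.1 (Ill-conditioned designs).** *For every integer $m\ge1$ and real $L\ge1$, there is an instance of the model with $d=2$, $R=1$ and $N=m+3$ in which, on every outcome,*
$$L\le\Lambda_N\le L+1,\qquad\lambda_N\ge2^{-m},\qquad \Delta_N(x)^2\ge m/2\ \text{ for some }x.$$

Take $L=1$. The radius in (2) is then bounded independently of $m$, so the event in (2) has probability one for large $m$.

**The missing condition.** Maillard deduces (2), restated as his Corollary 5.5, from his Theorem 5.4. That theorem controls $|p^\top S_N|/\|p\|_{G_N}$ over the unit vectors with $\|p\|^2_{G_N}\ge1/\Lambda_N$, but it is applied to all unit vectors. The eigenvalue inequality invoked at this step concerns $G_N^{-1}$ rather than $G_N$. The two sets of directions coincide exactly when
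$$\lambda_N\Lambda_N\ge1.$$
The statement that this argument supports is therefore (2) with $\lambda_N>0$ replaced by $\lambda_N\Lambda_N\ge1$.

## 3. Ordinary least-squares on the real line

For $\Lambda,\rho>0$, define
$$C_d(\Lambda,\rho)=9^d\,\Lambda^{d/2}\big(1+\rho^{-d/2}\big)^2,$$
which decreases in $\rho$.

**Theorem 3.1 (Ordinary least-squares).** *In the setting of Section 1,*
$$\mathbb P\Big(\lambda_N>0\ \text{ and }\ \exists x:\ \Delta_N(x)\ge2R\sqrt{\ln\big(C_d(\Lambda_N,\lambda_N)/\delta\big)}\Big)\le\delta.\tag{3}$$
*Moreover, $C_d(\Lambda_N,\lambda_N)\le4\cdot9^d\Lambda_N^{3d/2}\le\kappa_d(e^2\Lambda_N^2)$ whenever $\lambda_N\Lambda_N\ge1$. In particular,*
$$\mathbb P\Big(\lambda_N\Lambda_N\ge1\ \text{ and }\ \exists x:\ \Delta_N(x)\ge2R\sqrt{\ln\big(\kappa_d(e^2\Lambda_N^2)/\delta\big)}\Big)\le\delta.\tag{4}$$

**Remark 3.2.** The condition in (4) is part of the event. It need not hold almost surely, and the learner can check it from the data. When it holds, (3) improves on Maillard's radius by removing the iterated logarithms and the term of order $d\ln d$. When it fails, (3) still applies. Proposition 2.1 with $L=1$ shows that the resulting term $\ln(1/\lambda_N)$ has the right order.

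**Discussion.** All proofs start from the same supermartingale, so we compare what comes after it.

The original proof integrates against a scalar Gaussian, peels over $\|p\|_{G_N}$, covers the sphere, controls the discretization error of two quadratic forms, and peels over $\Lambda_N$.

The regularized route evaluates a $d$-dimensional Gaussian integral, bounds the resulting determinant, and compares $G_N+\lambda I$ with $G_N$. This suffices for a deterministic lower bound $\lambda$ on $\lambda_N$. In (4) the lower bound $1/\Lambda_N$ is random, so a second probabilistic layer is needed: a grid of values of $\lambda$, a division of $\delta$ among them, and a rounding step.

The proof below applies Markov's inequality to a single random variable. The only integral it evaluates is $\int_0^\infty(1+v)^{-2}dv$.

## 4. A self-normalized technique for sub-Gaussian regression

For $q\in\mathbb R^d$, let
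$$M_n(q)=\exp\Big(\frac{\sqrt d}{R}\,q^\top S_n-\frac d2\|q\|_{G_n}^2\Big).$$
The factor $\sqrt d$ only serves to improve the constants. We begin with a standard fact.

**Lemma 4.1 (Stopped supermartingale).** *For every $q\in\mathbb R^d$, $\ \mathbb E[M_N(q)]\le1$.*

**Proof of Lemma 4.1:** We have $M_n(q)=M_{n-1}(q)\exp(\gamma_n\xi_n-\gamma_n^2R^2/2)$, where $\gamma_n=\sqrt d\,q^\top\varphi(x_n)/R$ is $\mathcal H_{n-1}$-measurable. By (1), $M_n(q)$ is a nonnegative supermartingale starting at $1$. Thus $\mathbb E[M_{N\wedge n}(q)]\le1$ for all $n$, and Fatou's lemma gives the claim. □

The main step holds in every direction at once and does not require $G_N$ to be invertible.

**Theorem 4.2 (Self-normalized concentration in all directions).** *With probability at least $1-\delta$, every unit vector $p$ with $\|p\|_{G_N}>0$ satisfies*
$$\frac{(p^\top S_N)^2}{\|p\|^2_{G_N}}<4R^2\ln\frac{C_d\big(\Lambda_N,\|p\|^2_{G_N}\big)}{\delta}.$$

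**Proof of Theorem 4.2:** We drop the index $N$.

**1. One mixture.** Normalize Lebesgue measure $dq$ so that a ball of radius $r$ has volume $r^d$. Then $\int(1+\|q\|^d)^{-2}dq=\int_0^\infty(1+v)^{-2}dv=1$. By Lemma 4.1 and Tonelli's theorem,
$$W=\int_{\mathbb R^d}\frac{M(q)}{(1+\|q\|^d)^2}\,dq$$
has expectation at most $1$. Hence $W<1/\delta$ with probability at least $1-\delta$. Fix such an outcome. The rest of the proof is deterministic.

**2. One ball.** Let $p$ be a unit vector with $\rho=\|p\|_G^2>0$, with its sign chosen so that $p^\top S\ge0$. Put
$$z=\frac{p^\top S}{R\sqrt{d\rho}},\qquad c=\frac{z}{\sqrt\rho}\,p,\qquad\text{so that}\qquad M(c)=e^{dz^2/2}.$$
Let $B$ be the ball with center $c$ and radius $\Lambda^{-1/2}$. For $c+u\in B$ we have $\|u\|_G\le1$, and therefore
$$\frac{M(c+u)+M(c-u)}2\ \ge\ \sqrt{M(c+u)M(c-u)}\ =\ M(c)\,e^{-d\|u\|_G^2/2}\ \ge\ e^{d(z^2-1)/2}.$$
Integrating over $u$ gives $\int_BM(q)\,dq\ge\Lambda^{-d/2}e^{d(z^2-1)/2}$.

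Since $\rho\le\Lambda$, every $q\in B$ has $\|q\|\le(1+z)/\sqrt\rho$, and so $1+\|q\|^d\le(1+z)^d(1+\rho^{-d/2})$. Restricting the integral $W$ to $B$ yields
$$\frac1\delta\ >\ W\ \ge\ \frac{e^{d(z^2-1)/2}}{(1+z)^{2d}\,\Lambda^{d/2}\,(1+\rho^{-d/2})^2}\ \ge\ \frac{e^{dz^2/4}}{C_d(\Lambda,\rho)}.$$
The last step uses $(1+z)^2\le5(1+z^2/4)\le5e^{z^2/4}$ and $5\sqrt e<9$. Taking logarithms finishes the proof, because $dz^2=(p^\top S)^2/(R^2\rho)$. □

**Proof of Theorem 3.1:** Suppose $\lambda_N>0$. Given $x$, let $p$ be the unit vector in the direction of $G_N^{-1}\varphi(x)$. Then $\Delta_N(x)=|p^\top S_N|/\|p\|_{G_N}$ and $\|p\|^2_{G_N}\ge\lambda_N$. Theorem 4.2 therefore gives (3).

If $\lambda_N\Lambda_N\ge1$, then $\Lambda_N\ge1$ and $1+\lambda_N^{-d/2}\le2\Lambda_N^{d/2}$, so $C_d(\Lambda_N,\lambda_N)\le4\cdot9^d\Lambda_N^{3d/2}$. Both logarithmic factors of $\kappa_d(e^2\Lambda_N^2)$ are then at least $1$, so $\kappa_d(e^2\Lambda_N^2)\ge4\cdot24^d\Lambda_N^{2d}$. This proves the comparison, and (4) follows. □

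The restricted suprema of Maillard (2016, Theorem 5.4), which cover singular designs, are also special cases.

**Corollary 4.3 (Restricted directions).** *Let $\lambda>0$ be deterministic. Each of the following holds with probability at least $1-\delta$, simultaneously over all unit vectors $p$:*
$$\|p\|^2_{G_N}\ge\lambda\ \Longrightarrow\ \frac{(p^\top S_N)^2}{\|p\|^2_{G_N}}<4R^2\ln\frac{4\cdot9^d(\Lambda_N/\lambda)^{d/2}}{\delta},$$
$$\Lambda_N\|p\|^2_{G_N}\ge1\ \Longrightarrow\ \frac{(p^\top S_N)^2}{\|p\|^2_{G_N}}<4R^2\ln\frac{4\cdot9^d\Lambda_N^{3d/2}}{\delta}.$$

**Proof of Corollary 4.3:** For the first claim, apply Theorem 4.2 to the features $\varphi/\sqrt\lambda$. The ratio on the left is unchanged, and $C_d(\Lambda_N/\lambda,1)=4\cdot9^d(\Lambda_N/\lambda)^{d/2}$. For the second, the hypothesis forces $\Lambda_N\ge1$, and then $C_d(\Lambda_N,1/\Lambda_N)\le4\cdot9^d\Lambda_N^{3d/2}$. □

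**Remark 4.4.** The three unregularized thresholds in Maillard's Theorem 5.4 have the form $4R^2\ln\big(A(K_dt^d+d)/\delta\big)$. Here $K_d\ge24^d$, the factor $A$ is a product of logarithmic terms, and $t$ is $e\Lambda_N/\lambda$ or $e^2\Lambda_N^2$. Since $4\cdot9^d\le(24e)^d$, Corollary 4.3 gives all three with $A$ replaced by $1$. This is an improvement except near $\Lambda_N=\lambda$ or $\Lambda_N=1$, where the printed $A$ can tend to $0$ and the printed threshold to $-\infty$.

## 5. Discussion

The proof uses only two properties of the weight $h(v)=(1+v)^{-2}$. It is a probability density, and $h(u)\ge t^{-2}h(v)$ whenever $t\ge1$ and $u\le tv$. The second property holds whenever $h$ is non-increasing and $v^2h(v)$ is non-decreasing. We may thus take $h(v)=v^{-1}(2+|\ln v|)^{-2}$, a density of the kind used by de la Peña, Klass and Lai. This replaces $C_d(\Lambda,\rho)$, in (3) and in Theorem 4.2, by
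$$9^d(\Lambda/\rho)^{d/2}\big(2+\tfrac d2|\ln\rho|\big)^2.$$
The radius then depends on the logarithm of the condition number and an iterated logarithm of the scale, as in Whitehouse, Wu and Ramdas (2023).

If $\lambda_N\ge\Lambda_N^{-3}$, the new factor is at most $4d^29^d\Lambda_N^{2d}\ln^2(e\Lambda_N^2)\le\kappa_d(e^2\Lambda_N^2)$. So Maillard's radius remains valid under this weaker condition. The exponent $3$ cannot be made arbitrarily large. In Proposition 2.1, take $L=2^k$ and $m=23k$, so that $\lambda_N\ge\Lambda_N^{-23}$. The squared radius in (2) is $(16\ln2+o(1))k$, which is less than $m/2$ for large $k$. We have not determined the best exponent.

## Appendix A: An ill-conditioned adaptive design

**Proof of Proposition 2.1:** Let $\mathcal X=\mathbb R^2$, $\varphi(x)=x$ and $\theta^\star=0$. Let the $\xi_n$ be independent uniform signs, so that (1) holds with $R=1$. When $G_n$ is invertible, put $Z_n=\|S_n\|^2_{G_n^{-1}}$. Completing the square gives
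$$F_n(q):=\sum_{i=1}^n\big(2\xi_i\,q^\top x_i-(q^\top x_i)^2\big)=Z_n-\|q-\theta_n\|^2_{G_n},$$
and in particular $Z_n=\max_qF_n(q)$.

**1. Growing the error.** Start with $x_1=2^{-m/2}e_1$ and $x_2=2^{-m/2}e_2$, so that $G_2=2^{-m}I$. For $n=2,\dots,m+1$, choose $x_{n+1}$ orthogonal to $\theta_n$ with $\|x_{n+1}\|_{G_n^{-1}}=1$. This choice depends only on past observations.

The point $q=\theta_n+\frac12\xi_{n+1}G_n^{-1}x_{n+1}$ satisfies $\|q-\theta_n\|_{G_n}^2=\frac14$ and $q^\top x_{n+1}=\frac12\xi_{n+1}$. Hence
$$Z_{n+1}\ge F_{n+1}(q)=Z_n-\tfrac14+1-\tfrac14=Z_n+\tfrac12.$$
By Cauchy–Schwarz, $x_{n+1}x_{n+1}^\top\preceq G_n$, so $G_{n+1}\preceq2G_n$. After these $m$ steps,
$$Z_{m+2}\ge m/2,\qquad 2^{-m}I\preceq G_{m+2}\preceq I.$$

**2. Setting the largest eigenvalue.** Let $N=m+3$ and choose $x_N$ orthogonal to $\theta_{N-1}$ with $\|x_N\|^2=L$. Then $L\le\Lambda_N\le L+1$ and $\lambda_N\ge2^{-m}$. Moreover $Z_N\ge F_N(\theta_{N-1})=Z_{N-1}\ge m/2$. Finally, $\Delta_N(x)^2=Z_N$ at $x=S_N$. □

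**Remark A.1.** Requiring unit-norm features does not rescue (2). For $L=1$, every $x_n$ above has norm at most $1$. Replace it by the unit vector $(x_n,\sqrt{1-\|x_n\|^2})\in\mathbb R^3$, and add one observation at $e_3$. The new Gram matrix is invertible with trace $m+4$, so the squared radius in (2) is $O(\ln m)$ for fixed $\delta$. Restricting $q$ to the first two coordinates shows that the largest squared normalized error is still at least $m/2$.
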